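# What a Hybrid Re-Plan Is Worth: Sharp Robustness Limits for Layered Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered Model Predictive Control (MPC) of hybrid systems runs fast feedback along a mode sequence that is revised only occasionally. We determine how much robustness this can cost. Consider a finite horizon with $M$ possible mode sequences, affine dynamics and convex constraints in each mode, and matched disturbances in a Euclidean ball. The benchmark is the disturbance margin of the best fully adaptive controller that reserves as much input as the disturbance bound. We show that $k$ re-plans always retain the fraction $\min\{1,2^k/M\}$ of this margin, and we construct systems with four states on which no controller retains more than $4\cdot 2^k/M$. For random disturbances of known law and a fixed failure probability below $1/5$, the sharp base of the exponential is four instead of two. Without convexity or without matching, $\lfloor\log_2 M\rfloor$ re-plans lose nothing, while one fewer guarantees no positive fraction of the margin.

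## I. Introduction

A walking robot must decide which surfaces to touch and how to move between contacts. The first decision is combinatorial and slow, while the second can be made quickly. Olkin and Ames [1] assign them to different layers: a hybrid MPC selects the domains and guards, and a fixed mode MPC stabilizes the system along that sequence. They prove robustness under the assumption that the fixed mode problem stays feasible when the error tube is small enough. In their simulations, robustness improves both when the fixed mode MPC runs faster and when the modes are re-planned, and they leave the interplay between the layers open. This paper asks how small the tube must be when only $k$ re-plans are allowed.

The architecture has since been demonstrated on hardware [2], and the effect of the MPC rate on push recovery has been measured in simulation [3]. Recent theory for hybrid MPC treats stability [4] and the error of real-time iterations [5]. The closest formal model is the $K$-revision model of Wang, Estes and Richard [6], and we count re-plans as they do. They study complexity, formulations and expected cost on a scenario tree. Related models fix the revision times in advance [7] or limit the number of candidate plans [8]. We know of no earlier bound on the disturbance margin in terms of the number of revisions.

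Our guarantees use Kadets' covering theorem [9] and the halving argument from online learning [10]. The base four has a precedent in the bound $\frac12\log_2M$ on the expected number of mistakes when predicting with $M$ experts [11]. The construction for random disturbances borrows spot checks and random subset sums from probabilistically checkable proofs [12].

Since $k$ re-plans cut the horizon into $k+1$ pieces, one might expect to lose a factor of about $M^{1/(k+1)}$ in margin. The loss can be far larger. Our contributions are as follows.

(a) For convex affine modes and matched disturbances, with $M\ge2^k$, the worst loss factor lies between $\lfloor M/2^{k+2}\rfloor$ and $\lfloor M/2^k\rfloor$ (Theorems 1 and 2). For $M=2^{20}$ and $k=3$ it is at least $32768$, whereas the guess above gives $32$.

(b) For the same systems under random disturbances of known law, and a fixed failure probability below $1/5$, the sharp base is four (Theorems 3 and 4).

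(c) If either convexity or matching is dropped, there is an exact threshold at $\lfloor\log_2M\rfloor$ re-plans (Proposition 1).

These laws describe the worst case over systems. The impossibility results allow unlimited computation in every layer. The matching guarantees are existence results and make no claim about solve times.

## II. Preliminaries

### A. Hybrid Systems

We unfold a sampled hybrid system over a finite horizon. Let $B$ be the closed Euclidean unit ball, and let $\langle t\rangle$ be the distance from $t\in\mathbb R$ to $\mathbb Z$.

**Definition 1** (Mode Tree). A mode tree is a finite rooted tree together with an initial state. Each node $\nu$ has a closed set of states $X_\nu$, and the sets of siblings are disjoint. Each non-leaf node has a compact input set $U_\nu$ and a map $f_\nu$.

At $(\nu,x)$ the controller selects $u\in U_\nu$. A disturbance $w\in\eta B$ then acts, giving $x^+=f_\nu(x,u,w)$. If $x^+\in X_\mu$ for a child $\mu$ of $\nu$, the run continues from $(\mu,x^+)$. Otherwise it fails.

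Each $X_\nu$ represents a domain or a guard, and in the latter case $f_\nu$ includes the reset. A leaf represents a mode sequence, with its timing, that ends in the terminal region. We write $M_\nu$ for the number of leaves at or below $\nu$, and $M$ for the total number of leaves.

**Assumption 1** (Convex Modes). *Every $f_\nu$ is affine, and every $X_\nu$ and $U_\nu$ is convex.*

**Assumption 2** (Matched Disturbance). *Every $f_\nu$ depends on $u$ and $w$ only through their sum. We then write $f_\nu(x,u+w)$.*

### B. Layered Controllers and Margins

**Definition 2** (Layered Controller). A layered controller is a deterministic function of the history. At each visited node it outputs a *plan*, which is a leaf at or below that node, and at non-leaf nodes it also outputs an input. A *re-plan* is a change of plan. A run is *$k$-successful* if it reaches a leaf with at most $k$ re-plans.

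Let $\eta_k$ be the supremum of all $\eta$ for which some controller is $k$-successful under every disturbance sequence in $\eta B$. Define $\eta_\infty$ likewise, with no limit on re-plans. Re-plans may be event triggered and take no time, which only strengthens the impossibility results.

As in [1], we reserve part of the input set for disturbance rejection.

**Definition 3** (Viability). A pair $(\nu,x)$ with $x\in X_\nu$ is *$\eta$-viable* if $\nu$ is a leaf, or if there is a $u$ with $u+\eta B\subset U_\nu$ such that every $w\in\eta B$ leads to an $\eta$-viable pair. Let $\eta_*$ be the supremum of all $\eta$ for which the initial pair is $\eta$-viable.

Thus $\eta_*\le\eta_\infty$ is the fully adaptive margin with an input reserve. An empty supremum is taken to be zero.

### C. Register Systems

Our examples are continuous time systems with state $x=(s,y,\xi)$, consisting of a clock, a position and a vector of registers. In every domain except the final one,

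$$\dot s=1,\qquad \dot y=u+w,\qquad \dot\xi=0,\qquad 0\le s\le1,\quad |u|\le\bar u,\quad |w|\le\eta .$$

The guards are disjoint polyhedra in $\{s=1\}$, and a run that misses them all fails. The resets are affine and set $s=y=0$. Given an integer $m\ge1$, we use three kinds of domain.

1. A *draw* has the single guard $\{s=1\}$. Its reset stores $y$ in a register.
2. A *choice* among $L$ options has the guards $\{s=1,\ |y-3jm|\le m\}$ for $j=1,\dots,L$. The reset and all later domains may depend on $j$.
3. A *test* of a register $p$ has one guard $\{s=1,\ p\in I\}$ for each $I$ in a finite family of disjoint closed intervals, called *stones*.

The last reset maps to the origin of a final domain with no guards, in which $\dot x=-x+(0,u+w,0)$. These systems fit the hybrid model of [1], since parallel transitions can be separated by inserting idle domains. They satisfy Assumptions 1–7 of [1] with quadratic costs and zero terminal feedback.

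The input is held over periods of length $\delta t$, where $1/\delta t$ is a positive integer. Thus $\delta t$ is the period of the fastest feedback loop. Sampling gives

$$y^+=y+\delta t\,(u+w),$$

where $w$ now denotes the average disturbance over the period. The error tube has radius $\eta\,\delta t$. The sampled system is a mode tree satisfying our Assumptions 1 and 2. Its leaves are the guard sequences, so $M$ does not depend on $\delta t$. The *last sample* of a domain is the one at $s=1-\delta t$.

**Lemma 1** (Steering). *Suppose that every choice has at most $L$ options, $\eta\,\delta t\le m$, and $\bar u\ge3Lm+2\eta$. Then a policy with $|u|\le\bar u-\eta$ can select any desired option in each choice and keep every drawn value in $[-\eta\,\delta t,\eta\,\delta t]$.*

*Proof.* To end a domain near $Y$, apply $u=Y-(y-Ys)/\delta t$. At the next sample the error $y-Ys$ equals $\delta t\,w$. Hence the error never exceeds $\eta\,\delta t$, and $|u|\le|Y|+\eta$. Take $Y=3jm$ for option $j$, and $Y=0$ in draws and tests. ∎

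### D. Covering and Concentration

We use two published results. The inradius of a set is the supremum of the radii of the balls it contains.

**Kadets' theorem** [9, Thm. 2.1]. If finitely many closed convex sets cover a Euclidean ball of radius $\eta>0$, then their inradii sum to at least $\eta$. The statement in [9] concerns sets with nonempty interior. The other sets are nowhere dense and can be removed from a finite closed cover.

**McDiarmid's inequality** [13]. Let $Z$ be a function of $J$ independent variables, and suppose that changing one variable changes $Z$ by at most $c$. Then $\Pr(Z\le\mathbb EZ-t)\le\exp(-2t^2/(Jc^2))$ for all $t>0$.

## III. Limits of the Layered Architecture

### A. Guaranteed Margin

We first extend Kadets' theorem to feedback over a horizon. The loss does not compound from one step to the next.

**Lemma 2** (Committing to One Sequence). *Let Assumptions 1 and 2 hold, and let $(\nu,x)$ be $\eta$-viable. Assign numbers $\rho_\sigma>0$ with $\sum_\sigma\rho_\sigma\le\eta$ to the leaves at or below $\nu$. Then, for one of these leaves $\sigma$, a feedback policy reaches $\sigma$ from $(\nu,x)$ under all disturbances in $\rho_\sigma B$.*

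*Proof.* For each leaf $\sigma$ define sets backward along its path. Put $\mathcal K_\sigma^\sigma=X_\sigma$. If $\mu'$ is the child of $\mu$ on the path to $\sigma$, put

$$\mathcal K_\sigma^\mu=\{x\in X_\mu \mid \exists u:\ u+\rho_\sigma B\subset U_\mu,\ \ f_\mu(x,u+\rho_\sigma B)\subset\mathcal K_\sigma^{\mu'}\}.$$

This is the projection of a closed convex set of pairs $(x,u)$ in which $u$ ranges over a compact set. It is therefore closed and convex. From any of its points, $\sigma$ can be reached under all disturbances in $\rho_\sigma B$.

We show by induction from the leaves that every $\eta$-viable pair $(\mu,x)$ at or below $\nu$ has $x\in\mathcal K_\sigma^\mu$ for some leaf $\sigma$ at or below $\mu$. This is immediate at a leaf. Otherwise, take $u$ from Definition 3 and define

$$C_\sigma=\{v\in u+\eta B\mid f_\mu(x,v)\in\mathcal K_\sigma^{\mu'}\},$$

where $\mu'$ is the child toward $\sigma$. These sets are compact and convex. Every $v\in u+\eta B$ leads to an $\eta$-viable pair, so by induction the sets $C_\sigma$ cover $u+\eta B$.

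By Kadets' theorem their inradii sum to at least $\eta\ge\sum_\sigma\rho_\sigma$. Some $C_\sigma$ thus has inradius at least $\rho_\sigma$, and by compactness it contains a ball $u'+\rho_\sigma B$. This ball lies in $u+\eta B\subset U_\mu$, so $x\in\mathcal K_\sigma^\mu$. ∎

*Remark.* It follows that the margins of the individual mode sequences sum to at least $\eta_*$. This is a quantitative counterpart to the feasibility assumed in [1, Assumption 8]. It concerns the best feedback along a suitable sequence, rather than a particular MPC formulation.

**Theorem 1** (Guaranteed Margin). *Under Assumptions 1 and 2, for every integer $k\ge0$,*

$$\eta_k\ \ge\ \frac{\eta_*}{\max\{1,\lfloor M/2^k\rfloor\}} .$$

*Proof.* Let the initial pair be $\eta$-viable with $\eta>0$, and let the disturbances be bounded by $\eta'=\eta/\max\{1,\lfloor M/2^k\rfloor\}$. The *heavy plan* from a node is obtained by repeatedly moving to a child with the most leaves.

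Call the start departure $0$, and number the later steps at which the run leaves its plan as departures $1,2,\dots$. At departures $0,\dots,k-1$, adopt the heavy plan. Until departure $k$, apply the inputs from Definition 3, so that the run stays $\eta$-viable.

A child other than the heavy one has at most half of its parent's leaves. Hence, if departure $k$ occurs at $\nu$, then $M_\nu\le\lfloor M/2^k\rfloor$. At that point apply Lemma 2 with $\rho_\sigma=\eta/M_\nu\ge\eta'$, and follow the resulting leaf to the end. ∎

### B. A Matching Lower Bound

The proof above gains only a factor of two from each re-plan. We now show that no more can be guaranteed.

**Theorem 2** (Limit of $k$ Re-Plans). *For all integers $k\ge0$ and $m\ge1$ there is a register system with four states and $M=2^{k+2}m$ such that, for every $\delta t$:*

*(a) $\eta_*\,\delta t\ge m/2$ whenever $\bar u\ge6m+m/\delta t$.*

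*(b) For every $\bar u$, if $\eta\,\delta t\ge1/2$, then no controller is $k$-successful under all disturbances.*

*In particular, with $\bar u$ as in (a), $\ \eta_k\le 4\cdot2^k\eta_*/M$.*

*Proof.* The registers are $p$ and $q$, and the initial state is $(s,y,p,q)=(0,0,1/2,0)$. There are $n=k+1$ rounds. Round $i$ consists of a draw $q_i$ followed by the choice of a sign $a_i\in\{-1,1\}$, whose reset is

$$p_i=\tfrac12p_{i-1}+a_iq_i. \tag{1}$$

Finally, $p_n$ is tested against the $2m$ stones

$$[j+\varepsilon,\ j+1-\varepsilon],\qquad j=-m,\dots,m-1,\qquad\varepsilon=2^{-n-1}.$$

Thus $M=2^n\cdot2m=2^{k+2}m$.

*Adaptive margin.* Let $\eta\,\delta t=m/2$. By Lemma 1 we can select the signs freely and keep $|q_i|\le m/2$. Then (1) gives $|p_i|\le m$ for all $i$.

The two candidates for $p_i$ sum to $p_{i-1}$, so one of them satisfies $\langle p_i\rangle\ge\langle p_{i-1}\rangle/2$. Selecting it in every round gives $\langle p_n\rangle\ge\varepsilon$. Hence $p_n$ lies on a stone, which proves (a).

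*Forced re-plans.* Fix a controller and let $\eta\,\delta t\ge1/2$. At the last sample of draw $i$, let $b_i$ be the sign that the current plan assigns to choice $i$. Once the input at this sample is fixed, the disturbance can move $q_i$ across an interval of length one. Select it so that

$$q_i\equiv-\tfrac12b_ip_{i-1}\pmod1,$$

and set all other disturbances to zero. Since the controller is deterministic, this defines a fixed disturbance sequence. By (1),

$$p_i\equiv\begin{cases}0&\text{if }a_i=b_i,\\ p_{i-1}&\text{if }a_i\ne b_i,\end{cases}\pmod1 .$$

If $a_i=b_i$ even once, then $p_n$ is an integer and misses every stone. A run that reaches a leaf therefore has $a_i\ne b_i$ for all $i$.

When the guard of choice $i$ is reached, the plan must contain the sign $a_i$. So the plan changes after the last sample of draw $i$ and no later than the end of choice $i$. These time windows are disjoint, and the run needs $k+1$ re-plans. ∎

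For $M\ge2^k$, consider all trees with at most $M$ leaves and $0<\eta_*<\infty$ that satisfy Assumptions 1 and 2. Theorems 1 and 2 give

$$\left\lfloor\frac M{2^{k+2}}\right\rfloor\ \le\ \sup\frac{\eta_*}{\eta_k}\ \le\ \left\lfloor\frac M{2^k}\right\rfloor .$$

*Remark.* Theorem 2 is also a lower bound on the feedback rate. Fix $\eta=m/2$ and $\bar u=7m$. With $k+1$ re-plans, one at the start of each choice, a single feedback update per domain suffices. With $k$ re-plans, more than $M/2^{k+2}$ updates per domain are necessary, whatever costs, tubes or solvers are used.

### C. Random Disturbances

The disturbance in Theorem 2 is tailored to the controller and aims at very narrow gaps. Random disturbances are less harmful, but they only change the base from two to four.

**Theorem 3** (Every Base Below Four Is Attained). *Let Assumptions 1 and 2 hold, and let the initial pair be $\eta$-viable with $\eta>0$. Fix $r\in(1,2]$ and $\phi\in(0,1)$, and put*

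$$\beta=(2^r-1)^{1/(r-1)},\qquad\lambda=1-1/r .$$

*Suppose that the disturbance sequence has a known law, which does not depend on the controller, and is bounded by*

$$\eta'=\eta\,\min\{1,\ \phi^{1/\lambda}\beta^k/M\}.$$

*Then some controller is $k$-successful with probability at least $1-\phi$. Here $\beta=3$ at $r=2$, and $\beta\to4$ as $r\to1$.*

*Proof.* Running the policy of Definition 3 to the end produces a random path $\nu_0,\nu_1,\dots$ in the tree. At each node visited with positive probability, designate a most probable child as the *favorite*. Use the controller from Theorem 1, with favorites in place of heavy children. It can fail only if departure $k$ occurs at a node with $M_\nu>\eta/\eta'$.

Let $N_t$ count the moves to non-favorites in the first $t$ steps of the path. We claim that

$$Y_t=(M_{\nu_t}\,\beta^{N_t})^\lambda$$

is a supermartingale with respect to the path.

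At a given node, let child $j$ have conditional probability $\pi_j$ and hold the fraction $\alpha_j$ of the leaves. Let child $1$ be the favorite, and put $\kappa=2^r-1=\beta^{\lambda r}$. Since $1/r+\lambda=1$ and $\sum_j\alpha_j=1$, Hölder's inequality bounds the conditional mean of $Y_{t+1}/Y_t$ by

$$\pi_1\alpha_1^\lambda+\beta^\lambda\sum_{j\ne1}\pi_j\alpha_j^\lambda\ \le\ S^{1/r},\qquad S:=\pi_1^r+\kappa\sum_{j\ne1}\pi_j^r .$$

It remains to show that $S\le1$.

If $\pi_1\ge1/2$, then $S\le\pi_1^r+\kappa(1-\pi_1)^r$. This expression is convex in $\pi_1$ and equals one at both $1/2$ and $1$, so $S\le1$.

If $\pi_1\le1/2$, then $\pi_j\le\pi_1$ gives $S\le g(\pi_1)$, where $g(\pi)=\pi^{r-1}(\kappa-(\kappa-1)\pi)$. On $(0,1/2]$,

$$g'(\pi)\ge\pi^{r-2}\big((r-1)\kappa-r(2^{r-1}-1)\big)\ge0,$$

because $\kappa\ge r$ and $2^{r-1}-1\le r-1$. Hence $S\le g(1/2)=1$, which proves the claim.

Stop $Y_t$ at departure $k$ or at a leaf, whichever comes first. By optional stopping and Markov's inequality, the failure probability is at most $\big(M\eta'/(\eta\beta^k)\big)^\lambda\le\phi$. ∎

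For the converse, we need a single choice that checks whether several numbers are all close to integers.

**Lemma 3** (Simultaneous Check). *Fix an integer $D\ge1$. For every sufficiently large $J$ there are vectors $c_0,\dots,c_{J-1}\in\{0,1\}^D$ with the following property. For every $e\in\mathbb R^D$ with $\max_l\langle e_l\rangle>2/J$, the set*

$$\{v\in[0,1)\mid\langle v+c_j\cdot e-j/J\rangle>0.52/J\ \text{ for all }j\}$$

*has measure at least $0.21$.*

*Proof.* Choose the $c_j$ independently and uniformly. Fix $e$ with $\langle e_l\rangle>1.1/J$ for some $l$. Let $Z(e)$ be the measure of the set above with $0.55$ in place of $0.52$, and put

$$F_j(v)=\Pr\big(\langle v+c_j\cdot e-j/J\rangle\le0.55/J\big).$$

Of two vectors that differ only in coordinate $l$, at most one satisfies this inequality. Thus $F_j\le1/2$. Also, $\int_0^1\sum_jF_j\,dv=1.1$. Using $1-F\ge4^{-F}$ on $[0,1/2]$ and then Jensen's inequality,

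$$\mathbb EZ(e)=\int_0^1\prod_j(1-F_j)\,dv\ \ge\ 4^{-1.1}>0.217 .$$

Changing one $c_j$ changes $Z(e)$ by at most $1.1/J$. McDiarmid's inequality gives

$$\Pr(Z(e)<0.21)\le\exp(-2(0.007)^2J/1.21).$$

The grid of mesh $1/(100DJ)$ has $(100DJ)^D$ points modulo $\mathbb Z^D$. For large $J$, a union bound yields vectors $c_j$ such that $Z(e')\ge0.21$ at every grid point $e'$ with $\max_l\langle e'_l\rangle>1.1/J$. Any $e$ as in the statement rounds to such a point, and rounding changes each $c_j\cdot e$ by at most $0.01/J$. ∎

**Theorem 4** (No Base Above Four Is Attained). *For every $\beta>4$ there is a $k_0$ such that the following holds for all integers $k\ge k_0$ and $m\ge1$. There is a register system with $O(k)$ states and $4^km\le M\le\beta^km$ such that, for every $\delta t$:*

*(a) $\eta_*\,\delta t\ge m$ whenever $\bar u$ is large enough.*

*(b) For every $\bar u$, if the sampled disturbances are independent and uniform on $[-\frac1{2\delta t},\frac1{2\delta t}]$, then every controller is $k$-successful with probability at most $4/5$.*

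*With $\bar u$ as in (a), these disturbances are bounded by $\beta^k\eta_*/M$.*

*Proof.* The controller will have to report one bit of each of about $2k$ draws. The system then checks a few of these reports at random.

*Construction.* Choose $\gamma\in(0,1/8]$ with $2^{1/(1/2-2\gamma)}<\beta$, and an integer $h\ge1$ with $(1-\gamma)^h\le0.005$. Put

$$n=\lceil k/(1/2-2\gamma)\rceil,\qquad J=n^{h+1},\qquad K=100(h+1)J .$$

Take the vectors $c_j$ from Lemma 3 with $D=h+1$. Let $H_0=[0,1/2)$ and $H_1=[1/2,1)$. Split $[0,1)$ into $n^h$ equal half-open intervals, labeled by the tuples in $\{1,\dots,n\}^h$, and let $\iota(t)$ be the label of $t\bmod1$. Starting from the zero state, the domains are as follows.

1. For $i=1,\dots,n$, draw $q_i$ and then choose a bit $a_i$.
2. Draw $q_0$.
3. Choose $(g_0,\dots,g_h)\in\{0,\frac1K,\dots,\frac{K-1}K\}^{h+1}$. With $(i_1,\dots,i_h)=\iota(g_0)$, the available options are those with $g_l\in H_{a_{i_l}}$ for $l=1,\dots,h$. Write $i_0=0$ and $e_l=q_{i_l}-g_l$ for $l=0,\dots,h$.
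4. Draw $v$ and then choose $j\in\{0,\dots,J-1\}$, with reset $p=v+c_j\cdot e-j/J$.
5. Test $p$ against the stones $[t-0.52/J,\ t+0.52/J]$, for the integers $t$ with $|t|\le(h+2)(m+1)$.

Each draw has its own register. The options already taken are recorded by the mode, so all resets are affine. The number of leaves is

$$M=2^n\cdot K(K/2)^h\cdot J\cdot\big(2(h+2)(m+1)+1\big).$$

This is at least $2^nm\ge4^km$. It is at most $2^nm$ times a polynomial in $n$, and hence at most $\beta^km$ for large $k$.

*Adaptive margin.* Let $\eta\,\delta t=m$, and use Lemma 1 to keep all draws in $[-m,m]$. Choose $a_i$ so that $q_i\bmod1\in H_{a_i}$. Obtain $g_0$, and then each $g_l$, by rounding $q_{i_l}\bmod1$ down to a multiple of $1/K$. Since $K$ is even, this option is available.

Now $\langle c_j\cdot e\rangle\le(h+1)/K=0.01/J$ for every $j$. Choose $j$ with $\langle v-j/J\rangle\le0.5/J$. Then $\langle p\rangle\le0.51/J$ and $|p|\le(h+2)(m+1)$, so $p$ lies on a stone. This proves (a).

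*Failure probability.* Fix a controller. If a run fails early, extend it with arbitrary fixed rules for options, plans and inputs, so that all variables are defined. Modulo one, each draw is uniform and independent of everything determined up to its last sample.

Let $\tau_i$ be the true bit, so that $q_i\bmod1\in H_{\tau_i}$. Let $b_i$ be the bit planned for choice $i$ at the last sample of draw $i$. The events $\{\tau_i\ne b_i\}$ are independent and have probability $1/2$. Call an index $i$ *wrong* if $a_i\ne\tau_i$. We set aside three events.

- $E_1$: fewer than $(1/2-\gamma)n$ indices have $\tau_i\ne b_i$. By McDiarmid's inequality, $\Pr(E_1)\le e^{-2\gamma^2n}$.
- $E_2$: at least $\gamma n$ indices are wrong, but $\iota(q_0)$ contains none of them. This tuple is uniform and independent of step 1, so $\Pr(E_2)\le0.005$.
- $E_3$: some $q_i$ with $i\ge1$ lies within $2/J$ of $\frac12\mathbb Z$, or $q_0$ lies within $2/J$ of $n^{-h}\mathbb Z$. Here $\Pr(E_3)\le(8n+4n^h)/J\le12/n$.

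Consider a $k$-successful run outside these events. As in Theorem 2, each index with $a_i\ne b_i$ costs a separate re-plan. The number of wrong indices is therefore at least $(1/2-\gamma)n-k\ge\gamma n$, and $\iota(q_0)$ contains one of them.

If $\langle e_0\rangle\le2/J$, then $\iota(g_0)=\iota(q_0)$, so some $i_l$ is wrong. In that case $g_l$ and $q_{i_l}\bmod1$ lie in different halves, which gives $\langle e_l\rangle>2/J$. Thus every such run has $\max_l\langle e_l\rangle>2/J$.

The vector $e$ is determined before $v$ is drawn. By Lemma 3, given any history with $\max_l\langle e_l\rangle>2/J$, the probability that some option $j$ leads to a stone is at most $0.79$. The probability of $k$-success is therefore at most

$$0.79+0.005+e^{-2\gamma^2n}+12/n,$$

which is below $4/5$ for large $k$. ∎

## IV. Examples Beyond the Assumptions

The model in [1] allows nonconvex guards and unmatched disturbances. In that generality the gradual trade-off becomes a threshold.

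**Proposition 1** (Exact Threshold). *For every mode tree, $\eta_k=\eta_\infty$ whenever $k\ge\lfloor\log_2M\rfloor$. For each $k\ge0$, the infimum of $\eta_k/\eta_\infty$ over trees with $M=2^{k+1}$ is zero. This remains true if either one of Assumptions 1 and 2 is imposed.*

*Proof.* Keep the inputs of any successful policy, and adopt the heavy plan at the start and at every departure. Each departure at least halves the number of remaining leaves, so there are at most $\lfloor\log_2M\rfloor$ re-plans. The other claims follow from two examples.

**Nonconvex guard.** In the system of Theorem 2, merge all stones into one guard. Then $M=2^{k+1}$, and Assumption 2 still holds. The proof of Theorem 2 counted no re-plan at the test, so it applies unchanged. It gives $\eta_k\le\eta_*/m\le\eta_\infty/m$, where $m$ is arbitrary.

**Unactuated flight.** Take $m=1$, $\bar u=8$, and $k+1$ rounds with no test. Each round has a draw $q_i$ in which the input is disconnected, so that $\dot y=w$. It is followed by the choice of a sign, in which the guard for the sign $a$ is intersected with $\{aq_i\ge0\}$. Then $M=2^{k+1}$, and Assumption 1 holds.

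Choosing the sign of $q_i$ and steering as in Lemma 1 gives $\eta_\infty\ge1$. Now let $\eta>0$, let $b_i$ be the sign planned at the start of draw $i$, and apply $w=-b_i\eta$ throughout that draw. The planned guard becomes unreachable, so every round forces a re-plan. Hence $\eta_k=0$. ∎

*Remark.* The second example does not rely on sampling. With only $k$ re-plans, neither a faster fixed mode MPC nor a continuous time low level controller gives it a positive margin.

## V. Conclusion

We determined the worst-case cost in robustness of limiting how often a layered controller changes its mode sequence. For convex affine modes with matched disturbances, each re-plan doubles the guaranteed margin until the adaptive benchmark is reached, and this law is sharp up to a constant factor. For random disturbances of known law and a small fixed failure probability, the sharp base is four. For general hybrid systems, a uniform guarantee begins exactly at $\lfloor\log_2M\rfloor$ re-plans.

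The constant between Theorems 1 and 2 remains open. So does the question of attaining the guarantees with only convex optimization between re-plans, since our controllers use a fully adaptive policy until the last one. Finally, our examples are synthetic, and it would be useful to know which properties of mechanical contact rule them out.
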